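# A Square-Root Law for the Number of Experts in Diffusion Trajectory Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory distillation replaces the $T$ steps of a diffusion sampler by a single student map. For a mixture of $K$ Gaussians, Gao and Li showed that the composed DDIM steps expand into exponentially many affine experts, but they bounded the error of a smaller student only from above. We determine how many experts are needed, up to a constant factor in the exponent. For a geometric noise schedule of any fixed ratio and $T^2\le K\le 2^T$, the worst-case number for error $\varepsilon$, relative to the size of the components, is
$$K^{\Theta(\min\{T,\sqrt{T\log(T/\varepsilon)}\})}.$$
The lower bound allows arbitrary routing. Even when the data are nearly a single Gaussian and one linear map nearly reproduces the teacher's output distribution, a student with $K^{c\sqrt T}$ experts may do barely better than the zero map. The construction uses the variance lost in each DDIM step to steer the sampler through prescribed sequences of components.

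## 1. Introduction

A diffusion model turns Gaussian noise into a sample through a long chain of denoising steps [2, 3]. *Trajectory distillation* [4–6] shortens the chain by training a student to reproduce the teacher's map from noise to sample. A basic question is how large such a student must be.

Gao and Li [1] studied this question for data drawn from a mixture of $K$ Gaussians. Each DDIM step is then a mixture of $K$ affine experts, and $k$ consecutive steps expand into $K^k$ experts. They attribute the difficulty of long-horizon distillation to this growth. However, their approximation theorem [1, Theorem 6.1] is an upper bound, and the length of the expansion does not imply a lower bound. For example, if all components share one isotropic covariance, the teacher outputs a fixed multiple of the noise plus a convex combination of the means. In that case $K$ experts are exact for every $T$.

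In this work, we show that the worst case lies strictly between $K$ and $K^T$. For geometric schedules, exponential growth in $T$ is necessary at exponentially small error. At fixed error, the correct exponent is $T^{1/2+o(1)}$.

The lower bound connects two observations that are separate in [1]: the expansion into experts, and the contraction of variance by DDIM [1, Proposition 4.2]. In high dimension, the contraction lets a component of slightly smaller variance take over the posterior. An offset in its mean delays the takeover until a chosen step. A chain of such takeovers forms a clock that moves the sampler from one component to the next.

We use this clock to rotate the sample. A quarter turn spread over $p$ steps loses only an $O(1/p)$ fraction of the norm, so $T$ steps allow about $\sqrt T$ turns. The input noise selects each turn from about $K/T$ possibilities, and the resulting outputs are nearly orthogonal. Table 1 compares the results with [1].

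**Table 1.** Results for a $T$-step teacher. The last column assumes a geometric schedule and $T^2\le K\le2^T$, and writes $\Xi=\min\{T,\sqrt{T\log(T/\varepsilon)}\}$.

| Aspect | Gao and Li [1] | This paper |
|---|---|---|
| Experts that suffice | $K^T$ (exactly) | $K^{O(\Xi)}$ |
| Experts that are necessary | – | $K^{\Omega(\Xi)}$ |
| Loss of a small student | Upper bound by a clustering cost | Can nearly equal that of the zero map |
| Several student steps | Upper bound on error propagation | $\Omega(\sqrt T)$ steps needed with $\mathrm{poly}(K)$ experts |

Our contributions are the following.

- **Steering the teacher.** We show that DDIM with the exact denoiser can be made to follow prescribed, randomly branching sequences of components (Section 4).
- **A lower bound for arbitrary routing.** We prove the lower bound in Table 1 for mixtures with equal weights (Theorem 5.1).
- **A separation from distribution matching.** We construct a teacher whose output distribution is nearly matched by one linear map, but whose map needs $K^{\Omega(\sqrt T)}$ experts for any nontrivial approximation (Theorem 5.2).
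- **A matching upper bound.** For every schedule, we bound the exponent in terms of the logarithmic range of the noise levels (Theorem 6.1).

## 2. Related work

**Approximation theory for trajectory distillation.** The teacher, student class and loss used here are those of [1]. Gao, Li, Shi and Zhou [8] later proved network approximation and stability bounds for the probability flow of an isotropic mixture. They note that their criterion for difficult distillation is not an approximation lower bound. We know of no earlier lower bound on the number of experts that grows with the horizon.

**Distribution matching and sampling lower bounds.** Distribution matching [7] does not require the student to keep the teacher's pairing of noise and samples. Whether trained students keep it is studied in [9]. Query and parallel lower bounds for diffusion sampling [10, 11] concern algorithms with oracle access to scores. Our student knows the mixture, and the obstruction is one of representation.

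**Products of contractions.** Rotating a vector through a sequence of nearby projections is the classical Zeno effect. It is used in the bomb query model of Lin and Lin [15], where a similar quadratic relation appears, and in the study of products of projections [16]. Lemma 5.2 is a standard dimension count, in the spirit of Barron [17].

The upper bound rests on the approximate degree of AND [12], in Sherstov's constructive form [13]. Its transfer to ordered products of noncommuting contractions of equal strength appears in [14, Section 5]. Lemma 6.1 applies the same idea to unequal strengths, and we claim no novelty for the method. The main new ingredient of this paper is Section 4, which makes the posterior weights of a Gaussian mixture realize the hard products.

## 3. Background

We describe the teacher in Section 3.1, the students in Section 3.2, and variance contraction in Section 3.3.

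### 3.1. The DDIM teacher for Gaussian mixtures

As in [1], let $\alpha_t^2+\sigma_t^2=1$, with $\alpha_t$ strictly decreasing from $\alpha_0=1$ to $\alpha_T=0$. We number the steps in the order of generation. Put $n=T-1$ and
$$\tau_j=\frac{\sigma_{T-j}}{\alpha_{T-j}},\qquad r_j=\frac{\tau_{j+1}}{\tau_j},\qquad h_j=1-r_j,$$
so that $\tau_1>\dots>\tau_n>\tau_{n+1}=0$. The schedule is *geometric with ratio* $r\in(0,1)$ if $r_j=r$ for all $j<n$. This is the standard spacing that is uniform in the log signal-to-noise ratio [3].

For a Gaussian $G=\mathcal N(\mu,\Lambda)$ with $\Lambda\succeq0$, define its step and its *cost* by
$$\Phi_j^G(x)=r_jx+h_j\bigl(\mu+\Lambda(\Lambda+\tau_j^2I)^{-1}(x-\mu)\bigr),$$
$$\operatorname{cost}_j(G;x)=-2\tau_j^2\log\mathcal N(x;\mu,\Lambda+\tau_j^2I).$$
For a product of Gaussians, the step acts on each factor separately and the costs add.

Let $p_0=\sum_k\pi_kG_k$, where $G_k=\mathcal N(\mu_k,\Lambda_k)$, and let $\bar\mu$ be its mean. In the variables $x_j=z_{T-j}/\alpha_{T-j}$, DDIM with the optimal denoiser [1, Corollary 6.1] maps $z=z_T\sim\mathcal N(0,I)$ to $\mathcal T_T(z)=x_{n+1}$, where
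$$x_1=\bar\mu+\tau_1z,\qquad x_{j+1}=\sum_k\gamma_{k,j}\,\Phi_j^{G_k}(x_j).\tag{1}$$
The posterior weights $\gamma_{k,j}$ sum to one and are proportional to $\pi_k\exp(-\operatorname{cost}_j(G_k;x_j)/2\tau_j^2)$.

### 3.2. Affine mixture-of-experts students

**Definition 3.1 (Expert complexity).** A student with $m$ experts is a map
$$f(z)=\sum_{i=1}^m\gamma_i^{\rm st}(z)(A_i^{\rm st}z+b_i^{\rm st}),$$
whose weights are arbitrary nonnegative measurable functions with sum one. Put
$$\mathcal E_m=\inf_f\mathbb E\|f(z)-\mathcal T_T(z)\|^2,\qquad R^2=\max_k\bigl(\|\mu_k\|^2+\operatorname{tr}\Lambda_k\bigr).$$
For a given schedule, $M(K,\varepsilon)$ is the least $m$ such that $\mathcal E_m\le\varepsilon^2R^2$ for every mixture of at most $K$ Gaussians, in every dimension.

Expanding (1) gives $M(K,\varepsilon)\le K^{T-1}$. In dimension $d$ we also have $\mathcal E_{d+1}=0$, by placing constant experts at the vertices of a growing simplex. Large lower bounds therefore require large dimension.

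### 3.3. Variance contraction

On a centered coordinate of variance $\lambda$, the step multiplies by
$$A_j(\lambda)=\frac{\lambda+\tau_j\tau_{j+1}}{\lambda+\tau_j^2}\in[r_j,1].$$
If the state has variance $v_j$ and $y_j=v_j/(\lambda+\tau_j^2)$, then
$$\frac{y_{j+1}}{y_j}=1-\frac{\lambda(\tau_j-\tau_{j+1})^2}{(\lambda+\tau_j^2)(\lambda+\tau_{j+1}^2)}\le1.\tag{2}$$
This is the contraction in [1, Proposition 4.2]. Up to a term independent of $\lambda$, the expected cost of the coordinate is $2\tau_j^2\varphi(y_j)$, where $\varphi(y)=(y-1-\log y)/2\ge0$. The function $\varphi$ decreases on $(0,1]$, and
$$\varphi(yy')=\varphi(y)+\varphi(y')+\tfrac12(1-y)(1-y').\tag{3}$$

## 4. Steering the teacher through variance contraction

This section constructs mixtures whose teacher follows a prescribed sequence of components. Section 4.1 builds the clock, and Section 4.2 adds random branching.

Throughout Sections 4 and 5, the schedule is geometric with ratio $r$, and $h=1-r$. Unless stated otherwise, constants $c,C>0$ depend only on $r$, and $T$ is sufficiently large in terms of $r$. Put $n_0=\lceil n/4\rceil$ and $j\vee n_0=\max\{j,n_0\}$. The constructions involve a scale $D$ that tends to infinity with all other parameters fixed. Random terms of order $o(D)$, $O(\sqrt D)$ or $O(1)$ are meant in probability.

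Given one Gaussian $G^{(j)}$ for each step, the *scripted run* is $x_1=\tau_1z$, $x_{j+1}=\Phi_j^{G^{(j)}}(x_j)$. We will arrange that the scripted Gaussian always has by far the lowest cost.

### 4.1. A variance-driven clock

**Lemma 4.1 (Clock).** *For every $\beta>0$ there are Gaussians $\mathcal C_e$ for $n_0\le e\le n$ and $\mathcal C_e^-$ for $n_0<e\le n$, in dimension $O(D)$, with the following properties.*

*(a) $\mathcal C_{n_0}$ is centered, and $\mathcal C_e$ and $\mathcal C_e^-$ have opposite means. All have second moment at most $C\beta D\log T+o(D)$.*

*(b) In the run that uses $\mathcal C_{j\vee n_0}$ at step $j$, the scripted Gaussian costs at least $\beta D-o(D)$ less than each of the others, at every step.*

*(c) The output of this run has second moment at most $C\beta DT+o(D)$.*

**Proof of Lemma 4.1.** *Construction.* Call $e$ the *level*. Let
$$u^2=\frac{2\beta D}{1-\sqrt r},\qquad W=\Bigl\lceil\frac{\log T}{\log(1/r)}\Bigr\rceil,$$
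and let $c_0\in(0,1)$ be a small constant. For each $b\in\{n_0+1,\dots,n\}$ we introduce a *switch*, which consists of $N_b$ centered noise coordinates and one position coordinate. Under $\mathcal C_e$ all coordinates are independent. With $\lambda=c_0\tau_b^2$, their laws on switch $b$ are as follows.

| Row | Level | Noise variance $\lambda_e$ | Position |
|---|---|---|---|
| 1 | $e\le b-W$ | $0$ | point mass at $0$ |
| 2 | $b-W<e<b$ | $\lambda$ | point mass at $0$ |
| 3 | $b\le e<b+W$ | $\lambda'$ | point mass at $u$ |
| 4 | $e\ge b+W$ | $r^W\lambda$ | $\mathcal N(0,\sqrt D)$ |

Rows 2 and 3 perform the switching. Rows 1 and 4 keep the second moments small.

At step $j\le n$ of the run, the noise coordinates are independent $\mathcal N(0,v_j)$ variables, where $v_j$ is nonincreasing and $v_j\ge\tau_j^2$. The position is $ut_j+O(1)$, where $t_j=0$ for $j\le b$ and $t_j=1-r^{\min\{j-b,W\}}$ afterwards. Here we used $A_j(\sqrt D)=1-O(D^{-1/2})$. Write $y_j=v_j/(\lambda+\tau_j^2)$ and set
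$$\lambda'=v_b-\tau_b^2,\qquad N_b=\Bigl\lceil\frac{u^2}{2\sqrt r\,\tau_b^2\varphi(y_b)}\Bigr\rceil.$$
These quantities depend only on the steps before $b$. By (2), $y_b<1$ and $0\le\lambda'<\lambda$.

By the law of large numbers, the cost of level $e$ on this switch is $u^2E_b(e,j)+o(D)$, up to a term common to all levels, where
$$E_b(e,j)=\frac{r^{2(j-b)}}{\sqrt r\,\varphi(y_b)}\,\varphi\Bigl(\frac{v_j}{\lambda_e+\tau_j^2}\Bigr)+\begin{cases}t_j^2&\text{in rows 1 and 2},\\(1-t_j)^2&\text{in row 3},\\0&\text{in row 4}.\end{cases}$$
Both terms are nonnegative.

*The moment of switching.* Let $i$ be the first step at which the run uses row 2. Then $v_i=\tau_i^2$ and $b-i\ge W-1$. Put $\rho_j=\lambda/\tau_j^2=c_0r^{2(b-j)}$. By (2),
$$y_i=1-\frac{\rho_i}{1+\rho_i},\qquad\frac{y_j}{y_{j-1}}=1-\frac{h^2\rho_j}{(1+\rho_{j-1})(1+\rho_j)}\quad(i<j\le b).$$
Let $\chi=(1-r)/(1+r)$. Summing a geometric series gives
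$$1-y_j=(1+O(c_0))\bigl(\chi\rho_j+(1-\chi)\rho_i\bigr).$$
Since $\varphi(y)=(1+O(1-y))(1-y)^2/4$ near $y=1$, it follows that
$$r^{2(j-b)}\varphi(y_j)=(1+O(c_0))\,\frac{c_0^2}{4}\bigl(\chi r^{b-j}+O(r^{W-1})\bigr)^2\qquad(i\le j\le b),$$
with absolute implied constants. Fix $c_0$ small in terms of $r$. For large $T$ we obtain $\varphi(y_b)\ge c$ and
$$r^{2(j-b)}\varphi(y_j)\le r\varphi(y_b)\qquad(i\le j<b).$$
Thus, for $i\le j<b$, row 2 has $E_b\le\sqrt r$, whereas row 3 has $E_b\ge1$.

Now let $b\le j<b+W$. Then $y_j=y'y''$, where
$$y'=\frac{v_j}{\lambda'+\tau_j^2}\le1,\qquad y''=\frac{\lambda'+\tau_j^2}{\lambda+\tau_j^2}\le y_b.$$
The first inequality follows from (2), because $y'=1$ at $j=b$. By (3), $\varphi(y_j)-\varphi(y')\ge\varphi(y_b)$. With $x=r^{j-b}$, the value of $E_b$ in row 2 therefore exceeds its value in row 3 by at least
$$x^2/\sqrt r+(1-x)^2-x^2\ge1-\sqrt r.$$
In summary, whenever the run uses row 2 or row 3, that row beats the other by at least $1-\sqrt r$.

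*The cost of the scripted level.* Write $e^\circ=j\vee n_0$. We claim that
$$E_b(e^\circ,j)\le Cr^{|j-b|}\le Cr^{|e^\circ-b|}.\tag{4}$$
In row 1 the left side is zero. In row 2, use $\varphi(y_j)\le C\rho_j^2$. In rows 3 and 4 we have $\tau_j^2\le v_j\le2\tau_b^2$, so the argument of $\varphi$ is at least $r^{2(j-b)}/2$. It is at most $1$ in row 3, and at most $2r^{-W}/c_0\le Cr^{b-j}$ in row 4. Hence the value of $\varphi$ is at most $Cr^{b-j}$. The position term is at most $r^{2(j-b)}$. This proves (4).

*Comparison of levels.* Suppose first that $0<|e-e^\circ|\le W/2$. On each switch with $\min\{e,e^\circ\}<b\le\max\{e,e^\circ\}$, the two levels occupy rows 2 and 3, so $e^\circ$ gains at least $1-\sqrt r$. Any other switch on which their rows differ has $|b-e^\circ|\ge W/2$. By (4) and nonnegativity, $e^\circ$ loses at most $Cr^{W/2}$ on all those switches together. Its net gain is at least $(1-\sqrt r)/2$.

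Suppose next that $|e-e^\circ|>W/2$. If $e>e^\circ$, the position term of level $e$ equals $1$ whenever $\max\{e^\circ,e-W\}<b\le e$. If $e<e^\circ$, it is at least $h^2$ whenever $e<b<e^\circ$. In both cases $\sum_bE_b(e,j)\ge(W/2-1)h^2$, while $\sum_bE_b(e^\circ,j)\le C$. The gain is again at least $(1-\sqrt r)/2$. Multiplying by $u^2$ proves (b) for the Gaussians $\mathcal C_e$.

*Opposite means and second moments.* Give $\mathcal C_e^-$ the covariance of $\mathcal C_{n_0}$ and the mean opposite to that of $\mathcal C_e$. It differs from $\mathcal C_{n_0}$ by moving one or more positions from $0$ to $-u$. Since $t_j\ge0$, this raises the cost by at least $u^2-o(D)$, which completes (b).

Finally, $N_b\tau_b^2\le Cu^2+O(1)$. A level has at most $2W$ switches in rows 2 and 3, each of second moment at most $Cu^2+o(D)$. Each switch in row 4 contributes at most $Cu^2/T+o(D)$. This gives (a). Each switch contributes at most $Cu^2+o(D)$ to the second moment of the output, which gives (c). ∎

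### 4.2. Random branching

Fix integers $L\ge2$, $p\ge1$ and an even $q\ge2$ with $q(p+1)\le n/2$. Put $n_1=n-q(p+1)$. Divide the steps $n_1+1,\dots,n$ into $q$ *stages*, each consisting of one *choice step* followed by $p$ *turning steps*.

**Definition 4.1 (Payload and slack).** A *payload* is a family of Gaussians $P_{e,a}$, for $n_0\le e\le n$ and $a\in\mathbb Z_L$, in dimension $O(D)$ and with means of norm $O(\sqrt D)$. We require that $P_{e,a}=P_e$ be independent of $a$ unless $e$ is a turning step, and that $P_{n_0}$ be centered.

For $w\in\mathbb Z_L^q$, the *$w$-run* uses $P_{j\vee n_0}$ at steps $j\le n_1$ and $P_{j,w_i}$ at the steps $j$ of stage $i$. The payload has *slack* $\beta$ if, at every step of every $w$-run, the scripted Gaussian costs at most $\beta D+o(D)$ more than any $P_{e,a}$ or its reflection through the origin.

The next proposition shows that a payload with small slack can be realized by adding coordinates of small second moment.

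**Proposition 4.1 (Steering the teacher).** *Suppose a payload has slack $\beta>0$. There is a family of $K_0\le2TL$ Gaussians, with $K_0$ independent of $D$, on the product of the payload space, a clock space and a router space $\mathbb R^{qL}$, such that the following hold.*

*(a) Each member is the product of a payload Gaussian, or its reflection, with a Gaussian of second moment at most $C\beta D\log T+o(D)$. One member, the base, is centered and has payload factor $P_{n_0}$.*

*(b) Give the base any fixed weight $\pi_0\in(0,1)$ and the other members equal weights. Let $\zeta=(\zeta_{i,a})$ be the router part of $z$, and let $w_i=\arg\max_a\zeta_{i,a}$. Then $\mathcal T_T(z)$ is within $o(\sqrt D)$ in $L^2$ of a vector whose payload part is the output of the $w$-run, and whose remaining part has second moment at most $C\beta DT+o(D)$.*

**Proof of Proposition 4.1.** Apply Lemma 4.1 with $4\beta/h$ in place of $\beta$. Let $g^2=\beta D/h$, and let $\mathbf e_{i,a}$ be the standard basis of the router space. The components are
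$$P_e\otimes\mathcal C_e\otimes\delta_0\quad(e\le n_1),\qquad P_{e,a}\otimes\mathcal C_e\otimes\delta_{g\mathbf e_{i,a}}\quad(e\text{ in stage }i).$$
The base is the component with $e=n_0$. For each other component, add a *decoy* by reflecting the first and third factors and replacing $\mathcal C_e$ with $\mathcal C_e^-$. Then $\bar\mu=0$, and (a) holds.

Let $x_j^\circ$ be the scripted run that uses level $j\vee n_0$ at step $j$, with $a=w_i$ in stage $i$. Its router part is
$$\tau_j\zeta+g\sum_it_{i,j}\mathbf e_{i,w_i},\qquad t_{i,j}\in[0,1].$$
Here $t_{i,j}=0$ up to and including the choice step of stage $i$, and $t_{i,j}\ge h$ at its turning steps. Relative to mean zero, the router mean $\pm g\mathbf e_{i,a}$ costs
$$g^2\mp2g\bigl(\tau_j\zeta_{i,a}+g\,t_{i,j}\mathbf 1_{a=w_i}\bigr).$$
In particular, the router favors any competitor over the scripted component by at most $2g^2+o(D)$. There are three kinds of competitor.

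1. A decoy, or a component of another level, costs more by at least $(4/h-1-2/h)\beta D-o(D)\ge\beta D-o(D)$.
2. At a turning step, another component of the same level costs more by at least $2hg^2-\beta D-o(D)=\beta D-o(D)$.
3. At a choice step, another component of the same level has identical payload and clock factors. It costs exactly $2g\tau_j(\zeta_{i,w_i}-\zeta_{i,a})$ more.

Hence, with probability tending to one, all these margins exceed $D^{1/4}$.

Call a random quantity negligible if its product with every power of $D$ tends to zero in probability. We show by induction that $\|x_j-x_j^\circ\|$ is negligible, where $x_j$ is the teacher's trajectory. The two agree at $j=1$. Each cost has gradient of norm at most $2\|x-\mu_k\|=O(\sqrt D)$, so replacing $x_j^\circ$ by $x_j$ changes the margins negligibly. The total posterior weight of the competitors is therefore negligible. Every step map is $1$-Lipschitz and has value $O(\sqrt D)$ at $x_j$, which completes the induction.

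Both trajectories satisfy $\|x_{j+1}\|\le\|x_j\|+\max_k\|\mu_k\|$, and the dimension is $O(D)$. Thus $\|x_{n+1}-x_{n+1}^\circ\|^2/D$ is uniformly integrable, and its mean tends to zero. Lemma 4.1(c) now gives (b). ∎

## 5. Lower bounds in the Gaussian mixture regime

Section 5.1 builds a payload with $L^q$ nearly orthogonal outputs. We apply it to equal-weight mixtures in Section 5.2 and to nearly Gaussian data in Section 5.3.

### 5.1. Slow rotations and a dimension count

Let $V=\mathbb R^{\mathbb Z_L^q\times\mathcal I}$ for a finite set $\mathcal I$. Let $U_w$ be the permutation matrix that translates the first index by $w\in\mathbb Z_L^q$. The payload space is $V\oplus V$. Assume $p\ge8/h$, and put $\psi=2\pi/(hp)\le\pi/4$.

**Lemma 5.1 (Rotation with small shrinkage).** *Let $\sigma\ge\tau_{n_1+1}$. There are a number $\kappa\in[e^{-T\psi^2},1]$ and orthogonal projections $\Pi_{j,a}$ of rank $\dim V$, for $n_1<j\le n$, with the following properties. At choice steps, $\Pi_{j,a}$ is independent of $a$. If $x_{n_1+1}=(v,v')$ and the steps $j$ of stage $i$ use $\mathcal N(0,\sigma^2\Pi_{j,w_i})$, then*
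$$\|(I-\Pi_{j,w_i})x_j\|\le\psi\|v\|+\|v'\|,$$
$$\Bigl\|x_{n+1}-\kappa\prod_{j>n_1}A_j(\sigma^2)\cdot(U_wv,0)\Bigr\|\le\|v'\|.$$

**Proof of Lemma 5.1.** The steps are linear contractions, so we may assume $v'=0$. In stage $i$ with letter $a$, let $U$ translate the $i$th coordinate of $\mathbb Z_L^q$ by $a$. Define
$$J(\theta)v=\begin{cases}(\cos\theta\,v,\ \sin\theta\,Uv),&i\text{ odd},\\(\sin\theta\,Uv,\ \cos\theta\,v),&i\text{ even},\end{cases}\qquad\Pi(\theta)=J(\theta)J(\theta)^\top.$$
Then $J(\theta)^\top J(\theta')=\cos(\theta-\theta')I$. At the choice step we use $\Pi(0)$, which is independent of $a$.

A step with covariance $\sigma^2\Pi$ equals $A_j(\sigma^2)\bigl(\Pi+\varrho(I-\Pi)\bigr)$, where $\varrho=r_j/A_j(\sigma^2)$. Since $A_j(\sigma^2)\ge(1+r_j)/2$, we have $1-\varrho\ge h/2$. For $\Pi=\Pi(\theta+\psi')$ with $0\le\psi'\le\psi$,
$$\bigl(\Pi+\varrho(I-\Pi)\bigr)J(\theta)=\sqrt{\cos^2\psi'+\varrho^2\sin^2\psi'}\;J\bigl(\theta+\psi'-\arctan(\varrho\tan\psi')\bigr).$$
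The advance in angle is zero at $\psi'=0$. At $\psi'=\psi$ it is
$$\int_{\varrho\tan\psi}^{\tan\psi}\frac{dy}{1+y^2}\ge\frac{(1-\varrho)\psi}{2}\ge\frac{\pi}{2p}.$$
At each turning step, choose $\psi'$ so that the advance is exactly $\pi/(2p)$. The stage then carries $J(0)$ to a multiple of $J(\pi/2)$, and the $q$ stages together apply $U_w$. Each square-root factor is independent of $w$ and lies between $\cos\psi\ge e^{-\psi^2}$ and $1$. The state always makes an angle of at most $\psi$ with the range of the current projection, which gives the first inequality. ∎

**Lemma 5.2 (Few experts miss most outputs).** *In Proposition 4.1, suppose the part of $\mathcal T_T(z)$ in the first copy of $V$ is within $\Delta$ in $L^2$ of $U_wv$, where $v$ depends only on the non-router coordinates of $z$. Let $\Gamma$ be the Gram matrix of the $L^q$ translates of $v$. Then*
$$\sqrt{\mathcal E_m}\ge\Bigl(\mathbb E\|v\|^2-\frac{m(qL+1)}{L^q}\,\mathbb E\|\Gamma\|_{\rm op}\Bigr)_+^{1/2}-\Delta.$$

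**Proof of Lemma 5.2.** Condition on the non-router coordinates. Each expert is now an affine function of $\zeta\in\mathbb R^{qL}$. Whatever the routing, the student's output in $V$ lies in a fixed subspace of dimension at most $m(qL+1)$. If $\Pi$ projects onto this subspace, then
$$\sum_w\|\Pi U_wv\|^2\le m(qL+1)\|\Gamma\|_{\rm op}.$$
The word $w$ is still uniform under the conditioning. Averaging and applying the triangle inequality proves the claim. ∎

Both applications use the same parameters. Given $K\ge4T$, a number $1\le\ell\le T$ and a small constant $c_1>0$, set
$$L=\lfloor K/(2T)\rfloor,\qquad q=2\lfloor c_1\sqrt{T\ell}\rfloor,\qquad p=\lfloor n/(2q)\rfloor-1.$$
For $T$ large in terms of $r$ and $c_1$, we have
$$p\ge\max\{8/h,\,T/(8q)\},\qquad q\ge c_1\sqrt{T\ell},\qquad L\ge\max\{2,(K/T)^{1/3}\}.$$
The mixture has at most $K$ components. Every $m\le(K/T)^{c_1\sqrt{T\ell}/6}$ is at most $L^{q/2}$, so
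$$T\psi^2\le Cc_1^2\ell,\qquad\frac{m(qL+1)}{L^q}\le(2q+1)2^{-q/2}\le c_1.\tag{5}$$

### 5.2. A lower bound at every accuracy

**Theorem 5.1 (Lower bound on the number of experts).** *For every $r\in(0,1)$ there is $c>0$ such that the following holds. Let the schedule be geometric with ratio $r$, and let $T\ge1/c$, $K\ge4T$ and $0<\varepsilon\le1$. Then some mixture of at most $K$ Gaussians, with equal weights, satisfies $\mathcal E_m>\varepsilon^2R^2$ for all*
$$m\le(K/T)^{c\min\{T,\sqrt{T\log(T/\varepsilon)}\}}.$$

**Proof of Theorem 5.1.** Take $\ell=\min\{T,\log(T/\varepsilon)\}$ and $\mathcal I=\{n_0+1,\dots,n_1\}$, so that $|\mathcal I|\ge T/5$. For $e\in\mathcal I$, let $f_e$ be the basis vector indexed by $(0,e)$ in the first copy of $V$. With $\omega^2=D/(h^2|\mathcal I|)$, define
$$P_{n_0}=\delta_0,\qquad P_e=\mathcal N\Bigl(\omega f_e,\ \sqrt D\sum_{e'\in\mathcal I,\,e'<e}f_{e'}f_{e'}^\top\Bigr)\quad(e\in\mathcal I).$$
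For $e>n_1$, use Lemma 5.1 with $\sigma^2=\sqrt D$.

Step $e\in\mathcal I$ adds $h\omega f_e$ to the state and preserves the earlier increments, up to an error that is $O(1)$ in $L^2$. Hence
$$x_{n_1+1}=(v_0,0)+O(1),\qquad v_0=h\omega\sum_{e\in\mathcal I}f_e,\qquad\|v_0\|^2=D.$$

The payload dimension does not depend on $D$, and every covariance eigenvalue is $0$ or $\sqrt D$. Each cost therefore equals the squared distance to the support of the Gaussian, up to $o(D)$. For the scripted Gaussian, this squared distance is $o(D)$ at steps $j\le n_0$, is $\omega^2+o(D)$ at steps in $\mathcal I$, and is at most $\psi^2D+o(D)$ afterwards. The payload thus has slack
$$\beta=\psi^2+\frac1{h^2|\mathcal I|}\le\frac{C\ell}{T}.$$
Its Gaussians have second moment at most $\beta D+o(D)$. Apply Proposition 4.1 with $\pi_0=1/K_0$. For large $D$,
$$R^2\le\frac{CD\ell\log T}{T}.$$

The teacher's output in $V$ is within $o(\sqrt D)$ of $\kappa U_wv_0$, and the translates of $v_0$ are orthogonal. For small $c_1$ and large $D$, Lemma 5.2 and (5) give
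$$\mathcal E_m\ge\kappa^2D/2\ge e^{-\ell/4}D/2.$$
Using $\ell\le4e^{\ell/4}$ and $\ell\le\log(T/\varepsilon)$, we conclude that
$$\frac{\mathcal E_m}{R^2}\ge\frac{cTe^{-\ell/2}}{\log T}\ge\frac{c\sqrt{T\varepsilon}}{\log T}>\varepsilon^2$$
once $T$ is large in terms of $r$. ∎

In this example the teacher's output can be much larger than $R$, which accounts for the factor $T$ inside the logarithm. Such a teacher is a poor sampler. The next example shows that the exponent $\sqrt T$ does not depend on this defect.

### 5.3. Hard trajectories with an easy output distribution

Write $W_2$ for the $2$-Wasserstein distance.

**Theorem 5.2 (Separation from distribution matching).** *For all $r,\delta\in(0,1)$ there is $c=c(r,\delta)>0$ such that the following holds. For every geometric schedule with ratio $r$, and all $T\ge1/c$ and $K\ge4T$, there is a mixture $p_0$ of at most $K$ Gaussians with these properties.*

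*(a) One centered component has weight at least $1-\delta$, and $R^2\le(1+\delta)\,\mathbb E_{p_0}\|x\|^2$.*

*(b) In $W_2$, the law of $\mathcal T_T(z)$ is within $\delta R$ of the law of $Az$ for a fixed matrix $A$, and within $(\delta+\tfrac12\log(1/r))R$ of $p_0$.*

*(c) We have $\mathbb E\|\mathcal T_T(z)\|^2\ge R^2/5$, and*
$$\mathcal E_m\ge(1-\delta)\,\mathbb E\|\mathcal T_T(z)\|^2\qquad\text{for all }m\le(K/T)^{c\sqrt T}.$$

**Proof of Theorem 5.2.** Rescaling the data and the noise levels together, we may assume $\tau_{n_0}=1$. Take $\ell=1$ and $\dim V=D$, with $D$ a multiple of $L^q$. Let $\Pi_0$ project onto the first copy of $V$. Put $P_e=\mathcal N(0,\Pi_0)$ for $e\le n_1$, and use Lemma 5.1 with $\sigma=1$ afterwards.

*Slack.* Let $(\xi,\xi')$ be the payload part of $z$, and put $s_j=\tau_1\prod_{i<j}A_i(1)$. By Section 3.3, $\tau_j^2\le s_j^2\le1+\tau_j^2$. For $j\le n_1+1$, the state is $(s_j\xi,\tau_j\xi')$.

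For a projection $\Pi$ of rank $D$, the cost of $\mathcal N(0,\Pi)$ is $-\|\Pi x_j\|^2/(1+\tau_j^2)$ plus a common term. When $j\le n_1$, the variable $\|\Pi x_j\|^2$ has variance $O(D)$ and mean at most $s_j^2D$, with equality for $\Pi_0$. The scripted Gaussian is therefore optimal up to $o(D)$.

When $j>n_1$, its excess cost is at most $\|(I-\Pi_{j,w_i})x_j\|^2$. We have $s_{n_1+1}\le\sqrt2$ and $\tau_{n_1+1}\le r^{n/4}\le\psi$, so Lemma 5.1 bounds this by $6\psi^2D+o(D)$. The payload has slack $6\psi^2$.

*The output.* Apply Proposition 4.1 with $\pi_0=1-c_1^2$, and write $s=s_{n+1}$. By Lemma 5.1 and (5), for large $D$,
$$D\le\mathbb E_{p_0}\|x\|^2\le R^2\le(1+Cc_1^2)D,\tag{6}$$
$$\|\mathcal T_T(z)-(sU_w\xi,0)\|_{L^2}\le Cc_1\sqrt D.\tag{7}$$
For small $c_1$, this gives (a).

To estimate $s$, put $\theta_0=\pi/2$ and $\theta_j=\arctan\tau_j$. Then
$$s=\prod_{j=0}^n\cos(\theta_j-\theta_{j+1}).$$
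Since $\theta_{n_0}=\pi/4$, repeated use of $\cos a\cos b\ge\cos(a+b)$ gives $s\ge1/2$. For large $T$, every angle increment is at most $\frac12\log(1/r)$. The increments sum to $\pi/2$, so
$$1-s\le\tfrac12\sum_j(\theta_j-\theta_{j+1})^2\le\tfrac12\log(1/r).$$

The word $w$ is independent of $\xi$, so $U_w\xi$ is a standard Gaussian vector. Extend $\Pi_0$ by zero to the whole space. By (7), the teacher's law is within $Cc_1R$ of the law of $s\Pi_0z$. By Proposition 4.1(a) and the choice of $\pi_0$, the law of $\Pi_0z$ is within $Cc_1R$ of $p_0$. This proves (b).

*The student.* The translates of $\xi$ have inner products $\xi^\top U_{w'-w}\xi$. These have variance at most $2D$, mean $D$ if $w=w'$, and mean zero otherwise. Their Gram matrix therefore has expected norm $D+o(D)$. Lemma 5.2 with $v=s\xi$, together with (5) and (7), gives
$$\sqrt{\mathcal E_m}\ge(s-Cc_1)\sqrt D.$$
By (7), $\|\mathcal T_T\|_{L^2}$ is within $Cc_1\sqrt D$ of $s\sqrt D$. Since $s\ge1/2$, part (c) follows from (6) once $c_1$ is small in terms of $r$ and $\delta$. ∎

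For $r$ close to $1$, this teacher is an accurate sampler, and one linear map is almost as accurate. Yet no student of the stated size improves on the zero map by more than a $\delta$ fraction of its trajectory loss. This holds for every merge plan and every training time. It also limits students that take several steps.

**Corollary 5.1 (Few-step students).** *In Theorem 5.2, let $K\ge T^2$ and $B\ge1$. Any composition of at most $c\sqrt T/(2B)$ students, each with at most $K^B$ experts, has loss at least $(1-\delta)\,\mathbb E\|\mathcal T_T(z)\|^2$.*

**Proof of Corollary 5.1.** Affine maps commute with convex combinations, so numbers of experts multiply under composition, as in [1, Lemma 6.1]. The composition has at most $K^{c\sqrt T/2}\le(K/T)^{c\sqrt T}$ experts. ∎

## 6. A matching upper bound for arbitrary schedules

We now allow any schedule, and all implied constants are absolute unless stated otherwise. Define the *effective horizon* $H=\sum_{j=1}^nh_j$. It satisfies
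$$1\le H\le\min\{T,\ 1+\log(\tau_1/\tau_n)\}.$$
Section 6.1 approximates a product of steps by a polynomial of low degree. Section 6.2 turns its monomials into experts.

### 6.1. Low-degree approximation of composite operators

The following lemma uses the polynomials of [12, 13] in the way that [14] does. We include a proof that covers unequal $h_j$.

**Lemma 6.1 (Products of contractions).** *Let $0<\eta\le1$ and $\ell_0=\lceil2\log_2(120H/\eta)\rceil$. There are an integer $q=O(\sqrt{H\ell_0}+\ell_0)$ and real numbers $a_0,\dots,a_q$ such that, for all symmetric matrices with $0\preceq B_j\preceq h_jI$,*
$$\Bigl\|(I-B_n)\cdots(I-B_1)-\sum_{i=0}^qa_iS_i\Bigr\|_{\rm op}\le\eta,\qquad S_i=\sum_{j_1<\dots<j_i}B_{j_i}\cdots B_{j_1}.$$

**Proof of Lemma 6.1.** Put $N=\lceil11H\rceil+25\ell_0$, and let $\mathrm{Ch}_k$ be the Chebyshev polynomial of degree $k$. For $1\le i\le\ell_0$, take $k_i=\lceil\sqrt{N/i}\rceil$. The polynomial
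$$\mathrm{Ch}_{k_i}\Bigl(1-\Bigl(1-\cos\frac{\pi}{2k_i}\Bigr)\frac xi\Bigr)$$
equals $1$ at $0$, vanishes at $i$, and is bounded by $1$ on $[0,N]$. With $k_0=\lceil\sqrt{N\ell_0}\rceil$, the polynomial
$$\frac{\mathrm{Ch}_{k_0}(1+(\ell_0-x)/N)}{\mathrm{Ch}_{k_0}(1+\ell_0/N)}$$
also equals $1$ at $0$ and is bounded by $1$ on $[0,N]$. On $[\ell_0,N]$ it is bounded by $2^{1-\ell_0}$, because its denominator is at least $\frac12(1+\sqrt{\ell_0/N})^{k_0}\ge2^{\ell_0-1}$.

The product $P$ of these polynomials has degree $q\le5\sqrt{N\ell_0}\le N$. It satisfies $P(0)=1$ and $|P(k)|\le2^{1-\ell_0}$ for $k=1,\dots,N$. For $k>N$, Chebyshev's extremal inequality gives $|P(k)|\le(4k/N)^N\le4^k$.

For complex $\omega$, expand
$$(I+(\omega-1)B_n)\cdots(I+(\omega-1)B_1)=\sum_i(\omega-1)^iS_i=\sum_k\omega^kF_k.$$
Then $F_0$ is the desired product, and $S_i=\sum_k\binom kiF_k$. For $|\omega|\ge1$, the $j$th factor has norm at most $1+(|\omega|-1)h_j$. Cauchy's estimate on the circles of radii $1$ and $8$ gives
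$$\|F_k\|_{\rm op}\le\min\{1,e^{7H}8^{-k}\}.$$

Write $P(k)=\sum_ia_i\binom ki$. Then $\sum_ia_iS_i=\sum_kP(k)F_k$, which differs from $F_0$ by at most
$$N2^{1-\ell_0}+e^{7H}2^{-N}\le3N2^{-\ell_0}\le111H\ell_02^{-\ell_0}\le\eta.$$
This proves the lemma. ∎

### 6.2. The optimal number of experts

**Theorem 6.1 (Upper bound on the number of experts).** *For every schedule, $K\ge2$ and $0<\varepsilon\le1$,*
$$M(K,\varepsilon)\le(KT)^{O(\sqrt{H\ell}+\ell)},\qquad\ell=\log\frac{2H\log(4K)}{\varepsilon}.$$

**Proof of Theorem 6.1.** We first remove the noise, whose norm grows with the dimension. Let $Q_{k,j}=\Lambda_k(\Lambda_k+\tau_j^2I)^{-1}$ and $\tilde x_j=x_j-\tau_jz$. By (1), $\tilde x_1=\bar\mu$ and $\tilde x_{j+1}=(I-B_j)\tilde x_j+b_j$, where
$$B_j=h_j\sum_k\gamma_{k,j}(I-Q_{k,j}),\qquad b_j=h_j\sum_k\gamma_{k,j}\bigl((I-Q_{k,j})\mu_k+\tau_jQ_{k,j}z\bigr).$$
With $b_0=\bar\mu$, this gives
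$$\mathcal T_T(z)=\sum_{j=0}^n(I-B_n)\cdots(I-B_{j+1})\,b_j.\tag{8}$$

Since $\tau\lambda/(\lambda+\tau^2)\le\sqrt\lambda/2$, we have
$$\sum_j\|b_j\|\le2HZ,\qquad Z=R+\tfrac12\max_k\|\Lambda_k^{1/2}z\|.$$
We may assume $R>0$. Convexity gives $\mathbb E\exp(z^\top\Lambda_kz/4R^2)\le\sqrt2$. Hence $\mathbb E\max_kz^\top\Lambda_kz\le4R^2\log(\sqrt2K)$, and $\mathbb EZ^2\le2R^2\log(4K)$.

Let $\eta=\varepsilon/(3H\sqrt{\log(4K)})$. Replace each product in (8) by its approximation from Lemma 6.1, setting the unused matrices to zero. The resulting map $f$ satisfies
$$\mathbb E\|f(z)-\mathcal T_T(z)\|^2\le8\eta^2H^2R^2\log(4K)\le\varepsilon^2R^2.$$

The map $f$ is a polynomial of degree at most $q+1$ in the $nK$ weights $\gamma_{k,j}$, and its coefficients are fixed affine functions of $z$. It has $m_0\le(nK+1)^{q+1}<(KT)^{q+1}$ monomials, each with values in $[0,1]$. Divide each monomial by $m_0$ and multiply its coefficient by $m_0$. Assigning the remaining weight to a zero expert writes $f$ as a student with $m_0+1$ experts. ∎

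**Corollary 6.1 (Square-root law).** *Fix $r\in(0,1)$. For a geometric schedule with ratio $r$, all sufficiently large $T$, all $T^2\le K\le2^T$ and all $0<\varepsilon\le1$,*
$$\log M(K,\varepsilon)=\Theta\Bigl(\min\bigl\{T,\sqrt{T\log(T/\varepsilon)}\bigr\}\log K\Bigr),$$
*with constants depending only on $r$.*

**Proof of Corollary 6.1.** The lower bound is Theorem 5.1, since $K/T\ge\sqrt K$. For the upper bound, use $M(K,\varepsilon)\le K^{T-1}$ when $\log(T/\varepsilon)\ge T$. Otherwise use Theorem 6.1, where $H\le T$, $\ell=O(\log(T/\varepsilon))$ and $KT\le K^{3/2}$. ∎

For the cosine schedule used in the experiments of [1], we have $H\le1+2\log T$. At fixed accuracy and with $K$ polynomial in $T$, Theorem 6.1 then gives $(KT)^{O(\sqrt{\log T\log\log T})}$ experts.

## 7. Conclusion

We determined the worst-case number of affine experts needed to distill a Gaussian mixture teacher on a geometric schedule, up to a constant factor in the exponent. The exponential count of Gao and Li has the right order in the exponent at exponentially small error. At fixed error, that exponent is of order $\sqrt{T\log T}$. An exponent of order $\sqrt T$ remains necessary even when the teacher's output is nearly Gaussian.

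Several questions remain open. Our lower bounds require $K\ge4T$ and very high dimension, and they apply only to students built from affine experts. The clock also runs on discretization error, so its constants degenerate as $r\to1$. The correct growth for fixed $K$, and the sharpness of Theorem 6.1 for the cosine schedule, are not settled here.
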